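# Nonlinear Filtering and Path Integral Tracking Need Only Quasi-Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulations are needed to approximate the mean of the Gibbs measure that arises in nonlinear filtering and path integral control. Importance sampling needs a number exponential in the dimension $d$, and ensemble Kalman algorithms avoid this cost for linear models. We show that it can be avoided for every $L$-Lipschitz model driven by Gaussian noise and observed in Gaussian noise. For a fixed total mean square error, $\exp(O(L^2\log^4(Ld)))$ independent simulations suffice. For $L\le d^{1/20}$, at least $\exp(\Omega(L^2\log^2 d))$ are necessary. No convexity, locality or filter stability is assumed. The error is averaged over the observation, which in the control problem is the reference trajectory. For a prescribed reference, every algorithm needs $e^{\Omega(d)}$ simulations in the worst case. The results concern sample size, and the algorithm is not computationally efficient.

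## I. Introduction

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, let $h:\mathbb R^d\to\mathbb R^d$, and consider the cost $c(g;z)=\frac12|z-h(g)|^2$. The functional $\mu\mapsto D(\mu\|\gamma)+\mu(c(\cdot;z))$ is minimized by the Gibbs measure

$$\rho_z(dg)\propto \exp\left(-\tfrac12|z-h(g)|^2\right)\gamma(dg).$$

Filtering and path integral control both ask for an expectation

$$m(z):=\int f(g)\,\rho_z(dg). \tag{1}$$

Here $g$ is the noise that drives a system, and the maps $f$ and $h$ are accessible through a simulator.

Model predictive path integral (MPPI) control [3] approximates (1) by reweighting $N$ simulations. An ensemble Kalman algorithm instead moves the simulated particles with a linear gain. Joshi, Taghvaei and Mehta [1] compared the two on a single-stage linear quadratic problem. They found an error exponential in $d$ for the first, and a bound affine in $d$ for the second. They left multi-stage problems with nonlinear dynamics and costs for future work.

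### A. Aims and original contributions of this paper

A linear model has polynomially many parameters, so it is natural that polynomially many particles can determine (1). A nonlinear model has no such description. We ask whether the curse of dimensionality returns when linearity is dropped. There are two contributions.

1. For a typical $z$, it does not return. Over all Lipschitz pairs $(f,h)$, the required number of particles is quasi-polynomial in $d$, and it is not polynomial (Thm. 2). This covers nonlinear contractive systems over any horizon. The key step is a bound on the number of such models that can be distinguished through Gaussian noise (Thm. 1).
2. For the prescribed value $z=0$, which is used in [1] to turn control into filtering, the curse returns for every algorithm (Prop. 2). The two dual problems therefore have very different sample complexities on the same class of models.

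### B. Related literature

The collapse of importance weights is analyzed in [4]. Comparisons with equal-weight algorithms appear in [5], [6], and finite-ensemble bounds for Kalman updates in [7]. The analysis of [1] is extended to multi-stage linear quadratic problems in [2]. Guarantees for nonlinear models typically assume additional structure, such as near-linearity [8] or weak local interactions [9].

Our main step is to learn a distribution convolved with a Gaussian. For sub-Gaussian distributions, the smoothed empirical measure has total variation error at most $C^d/\sqrt N$ [10]. General rates for the related problem of score estimation also deteriorate with $d$ [11]. Learning the simulator itself is slow: the regression risk for one Lipschitz function on Gaussian space is of order $\log d/\log N$ [12].

The closest positive results use polynomial approximation. Gatmiry, Kelner and Lee [13] learn Gaussian mixtures with quasi-polynomial complexity. They approximate the score by piecewise polynomials and compare diffusions, an idea that we use in Lemma 2. Dimension-free polynomial approximation is now known under strongly log-concave measures [14], [15, App. H]. For our class, the map $m$ need not have any useful polynomial approximation of degree below order $d/\log^2d$ (Sec. IV), so a further idea is required. To our knowledge, no subexponential sample bound was previously known for this class.

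The Appell tensors in Lemma 1 are classical, and are used in recent work on Poincaré constants [16]. The selection rule in Algorithm 1 is due to Yatracos [17].

### C. Outline of the paper

Sec. II introduces the model and its two interpretations. Sec. III contains the algorithm and the main results. Sec. IV gives an example in which polynomial gains fail. All proofs are in the appendices.

**Notation:** $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_2$ is the $L^2$ norm. The total variation distance is $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The projection of $x$ onto the centered ball of radius $r$ is $[x]_r$. The constants $c,C,d_0$ are positive and universal, and may change between occurrences.

## II. The model and its relation to filtering and control

For $d\ge2$ and $L\ge1$, let $\mathcal M(d,L)$ be the set of pairs of $L$-Lipschitz maps $f,h:\mathbb R^d\to\mathbb R^d$ with $|f(0)|,|h(0)|\le Ld$. Spaces of unequal dimension are accommodated by padding. With $G,W,W'$ independent and distributed as $\gamma$, set

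$$X=f(G),\qquad Z=h(G)+W,\qquad \nu_{f,h}:=\text{law of }(X+W',Z). \tag{2}$$

A *sampling algorithm* receives $N$ independent copies $(X^i,Z^i)$ of $(X,Z)$ and returns a function $\hat m$. It does not know $f$ or $h$. Its error is

$$\text{m.s.e.}:=\mathbb E|\hat m(Z)-m(Z)|^2, \tag{3}$$

where $Z$ is independent of the particles. As in [1], this is the total error over all coordinates.

### A. Relation to filtering

By Bayes' rule, $m(z)=\mathbb E[X\mid Z=z]$. To see that (2) includes multi-stage problems, consider

$$x_t=a_t(x_{t-1},G_t),\qquad Z_t=h_t(x_t)+W_t,\qquad 1\le t\le T, \tag{4}$$

with $x_0$ fixed and all variables in $\mathbb R^n$. Suppose that each $h_t$ is $\ell_y$-Lipschitz and

$$|a_t(x,g)-a_t(x',g')|\le \ell_x|x-x'|+\ell_g|g-g'|,\qquad \ell_x<1.$$

By Young's convolution inequality, the state path is a Lipschitz function of $G=(G_1,\dots,G_T)$ with constant $\ell_g/(1-\ell_x)$. Thus (4) has the form (2) with

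$$d=nT,\qquad L=\max\left\{1,\ \frac{\ell_g\max(1,\ell_y)}{1-\ell_x}\right\},$$

provided the noise-free state and output paths have norm at most $Ld$. The constant $L$ does not depend on $n$ or $T$. Taking $X=x_T$ gives the filter, and taking $X$ to be the whole path gives the smoother.

### B. Relation to optimal control

Let the control enter (4) through the noise channel, with the tracking cost $\frac12\sum_t|z_t-h_t(x_t)|^2$. The control sequence that MPPI approximates is (1) with $f(g)=g$; see [2, Secs. 3 and 5]. The problem of [1] is the case $h(g)=x_0+g$ and $z=0$, where $m(0)=-x_0/2$.

In this interpretation, (3) averages over references that are noisy outputs of the uncontrolled system. One set of simulations is used for all references.

*Remark 1.* In the problem of [1], the Gibbs mean equals the optimal adapted control. For nonlinear problems the two can differ. Our results concern the Gibbs mean.

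## III. Sampling algorithms

### A. MPPI

The following elementary form of the known collapse [4] applies to any choice of weights.

**Proposition 1.** *Let $f(g)=h(g)=g$. If $\hat m(z)$ is always a convex combination of $X^1,\dots,X^N$, then*

$$\sqrt{\text{m.s.e.}}\ \ge\ \sqrt{(d-1)/2}-\sqrt{2\log N}.$$

*Proof:* See App. E.

### B. Minimum distance algorithm

We use the particles to select a model from a finite list. The next result shows that the list can be short enough.

**Theorem 1.** *For every $\delta\in(0,1]$ there are $M$ models in $\mathcal M(d,L)$, with laws $\nu_1,\dots,\nu_M$ as in (2), such that*

$$\log M\le \exp\left(CL^2\log d\,\log^3\frac{Ld}{\delta}\right)$$

*and $\min_j\mathrm{TV}(\nu_{f,h},\nu_j)\le\delta$ for every $(f,h)\in\mathcal M(d,L)$.*

*Proof:* See Apps. A and B.

The proof splits the driving noise as $G=\sqrt{1-\tau}\,U+\sqrt\tau\,V$, with $1/\tau$ of order $L^2\log(Ld/\delta)$. The small part $V$ has two effects.

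- Given $U$, the signal is weak. We show that its smoothed law is then determined by moments of logarithmic order.
- These conditional moments are averages over $V$. They are therefore close to polynomials in $U$ of degree $O(L^2\log^3(Ld/\delta))$, however rough $f$ and $h$ may be.

The coefficients of these polynomials determine $\nu_{f,h}$ to within $\delta$. The variable $U$ is used only for counting and is never estimated.

**Algorithm 1** (accuracy $\varepsilon\in(0,1]$).

1. Set $S=3Ld$, $r^2=20S^4/\varepsilon$ and $\delta=(\varepsilon/(64r^2))^2$. Take the list in Thm. 1, and let $A_{jl}$ be the set where the density of $\nu_j$ exceeds that of $\nu_l$.
2. Draw independent $W'^i\sim\gamma$, and form the empirical measure $\nu^{(N)}$ of the pairs $(X^i+W'^i,Z^i)$.
3. Select $\bar\nu$ from the list to minimize $\max_{j,l}|\bar\nu(A_{jl})-\nu^{(N)}(A_{jl})|$.
4. Return $\hat m=[\bar m]_r$, where $\bar m$ is (1) for the selected model.

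### C. Scaling of error with dimension

**Theorem 2.**

1. *Let $d\ge2$, $L\ge1$ and $\varepsilon\in(0,1]$. If*
$$N\ge\exp\left(CL^2\log d\,\log^3\frac{Ld}{\varepsilon}\right),$$
*then Algorithm 1 has $\text{m.s.e.}\le\varepsilon$ on every model in $\mathcal M(d,L)$. Moreover, the conditional laws of $X+W'$ satisfy*
$$\mathbb E\,\mathrm{TV}\big(\nu_{f,h}(\cdot\mid Z),\bar\nu(\cdot\mid Z)\big)\le\varepsilon.$$

2. *Let $d\ge d_0$ and $1\le L\le d^{1/20}$. If*
$$N\le\exp\left(\tfrac15L^2\log^2d\right),$$
*then every sampling algorithm has $\text{m.s.e.}>1$ on some model in $\mathcal M(d,L)$. This holds even if it also sees the noises $G^i$.*

*Proof:* See Apps. C and D.

For fixed $\varepsilon$, the logarithm of the required sample size is thus of order $L^2$, up to powers of $\log d$, throughout the range in part 2.

*Remark 2.* For the system (4) with fixed Lipschitz constants, $\exp(O(\log^4(nT/\varepsilon)))$ simulated trajectories suffice. If the next step has the additive form $x_{T+1}=a(x_T)+G_{T+1}$, take $X=a(x_T)$. Part 1 then gives the entire predictive law of $x_{T+1}$ in total variation.

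*Remark 3.* Suppose that the reference is drawn from a law whose density with respect to the law of $Z$ is at most $K$. Then part 1 applies with $\varepsilon/K$ in place of $\varepsilon$ in the algorithm and the sample size.

Some restriction on the reference is necessary.

**Proposition 2.** *Let $d\ge d_0$ and $f(g)=g$. Consider a randomized algorithm that evaluates $h$ at $N\le\frac14e^{d/8}$ adaptively chosen points and returns $\hat u\in\mathbb R^d$. There is a model $(f,h)\in\mathcal M(d,1)$ for which*

$$\mathbb E|\hat u-m(0)|^2\ge d/72.$$

*Proof:* See App. E.

| Task on $\mathcal M(d,L)$, with $L$ and $\varepsilon$ fixed | Algorithms | Required $\log N$ |
|---|---|---|
| Typical $z$ | Reweighting | $\Omega(d)$ |
| Typical $z$ | Best sampling algorithm | $\Omega(\log^2d)$ and $O(\log^4d)$ |
| Prescribed $z=0$ | All, including adaptive | $\Omega(d)$ |

*Table I. Worst-case sample size for approximating (1).*

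## IV. An example in which polynomial gains fail

For a given ensemble, the mean produced by one ensemble Kalman update is affine in $z$. A natural extension replaces it by a polynomial of moderate degree. Such an update cannot attain the bound of Thm. 2.

**Proposition 3.** *For $d\ge d_0$ there is a model in $\mathcal M(d,64)$ such that every polynomial map $P$ of degree at most $cd/\log^2d$ satisfies*

$$\mathbb E|P(Z)-m(Z)|^2\ge\mathbb E|m(Z)|^2\ge\log d.$$

*Proof:* See App. F.

In this model, the sign of the final state can be recovered only by passing information along a long chain of observations. Every polynomial of lower degree than the length of the chain is uncorrelated with that state. Thm. 2 still applies.

## V. Conclusion and future work

For Lipschitz systems with Gaussian noise, quasi-polynomially many particles contain enough information to perform the Bayes update at a typical observation. At a prescribed reference, exponentially many simulations can be necessary. Two questions remain. One is to close the gap between $\log^2d$ and $\log^4d$. The other concerns running time, since Algorithm 1 is an exhaustive search. Cryptographic hardness results for related generative models [18] suggest that an efficient algorithm will need further assumptions.

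## Appendix A. Weak signals are determined by their moments

Call a random vector $Y\in\mathbb R^q$ *$\eta$-regular* if it is a $\sqrt\eta$-Lipschitz function of a standard Gaussian vector. Its centered coordinates are then sub-Gaussian with variance parameter $\eta$. For smooth $\psi$ with $\psi(Y)\in L^2$, the Gaussian Poincaré inequality gives

$$\operatorname{Var}\psi(Y)\le\eta\,\mathbb E|\nabla\psi(Y)|^2. \tag{5}$$

In this appendix, $W$ is an independent standard Gaussian vector in $\mathbb R^q$, and $k\ge1$ is an integer with

$$16(k+1)\eta\le1. \tag{6}$$

Condition (6) does not involve $q$. In particular, the total variance of $Y$ may be large.

**Lemma 1.** *Let $Y$ be $\eta$-regular, $s\in(0,1]$ and $Z_s=\sqrt s\,Y+W$. Let $\pi_s(Z_s)$ be the coordinatewise $L^2$ projection of $Y$ onto polynomials in $Z_s$ of degree at most $k$. Then*

$$\mathbb E\big|\mathbb E[Y\mid Z_s]-\pi_s(Z_s)\big|^2\le q\,4^{-k}.$$

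*Proof:* Put $Z=Y+W$. We first show that if $g(Z)\in L^2$ is orthogonal to all polynomials in $Z$ of degree at most $k$, then

$$\|\mathbb E[g(Z)\mid Y]\|_2\le2^{-k}\|g(Z)\|_2. \tag{7}$$

**Step 1: Appell tensors.** Define symmetric tensor-valued polynomials $A_l$ by the expansion at $t=0$

$$\frac{e^{t\cdot y}}{\mathbb Ee^{t\cdot Y}}=\sum_{l\ge0}\langle t^{\otimes l},A_l(y)\rangle.$$

Then $A_0=1$, and $\mathbb EA_l(Y)=0$ for $l\ge1$. Differentiation in $y$ shows that, for every symmetric tensor $T$,

$$\partial_i\langle T,A_l\rangle=\langle T(e_i,\cdot),A_{l-1}\rangle.$$

Since $\sum_i|T(e_i,\cdot)|^2=|T|^2$, induction with (5) gives $\mathbb E\langle T,A_l(Y)\rangle^2\le\eta^l|T|^2$. By duality,

$$|\mathbb E[\psi(Y)A_l(Y)]|\le\eta^{l/2}\|\psi(Y)\|_2. \tag{8}$$

**Step 2: Hermite expansion in the noise.** Let $\varphi(y)=\mathbb Eg(y+W)$. The function $g$ is square integrable under at least one translate of the Gaussian measure. Hence $\varphi$ is finite and smooth everywhere, by Cauchy–Schwarz.

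Define the Hermite tensors by $e^{t\cdot w-|t|^2/2}=\sum_j\langle t^{\otimes j},\mathrm{He}_j(w)\rangle/j!$. Then $\nabla^j\varphi(y)=\mathbb E[g(y+W)\mathrm{He}_j(W)]$. Set

$$u_j=\frac{|\mathbb E\nabla^j\varphi(Y)|}{\sqrt{j!}},\qquad v_j=\frac{\|\nabla^j\varphi(Y)\|_2}{\sqrt{j!}}.$$

Parseval's identity, conditional on $Y$, gives $\sum_jv_j^2=\|g(Z)\|_2^2$. Applying (5) to each entry of $\nabla^j\varphi$ gives

$$v_j\le u_j+\sqrt{(j+1)\eta}\;v_{j+1}\le u_j+\tfrac14v_{j+1},\qquad j\le k. \tag{9}$$

**Step 3: Orthogonality.** The product of the two generating functions, evaluated at $Y$ and $W$, is $e^{t\cdot Z}/\mathbb Ee^{t\cdot Z}$. Its homogeneous part of degree $j$ in $t$ is a polynomial of degree $j$ in $Z$. For $j\le k$ this part is orthogonal to $g(Z)$, so

$$\sum_{l=0}^j\frac{\operatorname{Sym}\mathbb E[A_l(Y)\otimes\nabla^{j-l}\varphi(Y)]}{(j-l)!}=0.$$

Isolate the term $l=0$ and apply (8) to each entry of $\nabla^{j-l}\varphi$. Symmetrization does not increase the norm. Therefore

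$$u_j\le\sum_{l=1}^j\eta^{l/2}\sqrt{\frac{j!}{(j-l)!}}\;v_{j-l}\le\sum_{l=1}^j4^{-l}v_{j-l},\qquad j\le k. \tag{10}$$

Let $v_j^*=\max_{i\le j}v_i$. By (9) and (10), $v_j^*\le\frac13v_j^*+\frac14v_{j+1}^*$ for $j\le k$. Thus $v_j^*\le\frac38v_{j+1}^*$, and $v_0\le(3/8)^{k+1}\|g(Z)\|_2$. This proves (7).

**Step 4: The residual.** The vector $\sqrt s\,Y$ is also $\eta$-regular. Apply (7) to $g(Z_s)=\mathbb E[Y_i\mid Z_s]-\pi_{s,i}(Z_s)$. By orthogonality,

$$\|g(Z_s)\|_2^2=\mathbb E[g(Z_s)(Y_i-\mathbb EY_i)]\le2^{-k}\sqrt\eta\,\|g(Z_s)\|_2.$$

Hence $\|g(Z_s)\|_2^2\le4^{-k}$. Summing over $i$ completes the proof. ∎

**Lemma 2.** *Let $Y,Y'$ be $\eta$-regular, with $|\mathbb EY|,|\mathbb EY'|\le R$ and $R\ge q+k$. Put $\Delta=\max_{|\alpha|\le2k}|\mathbb EY^\alpha-\mathbb EY'^\alpha|$, where $\alpha$ ranges over multi-indices and $|\alpha|$ is the total degree. Then*

$$\mathrm{TV}\big(\mathrm{law}(Y+W),\mathrm{law}(Y'+W)\big)\le\sqrt q\,2^{-k}+R^{Ck}\Delta.$$

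*Proof:* Primes denote the objects associated with $Y'$.

**Step 1: The two projections are close.** Let $H$ be the vector of orthonormal Hermite polynomials of degree at most $k$. It has at most $R^k$ entries. We have $\pi_s=b^\top\Gamma^{-1}H$, where

$$\Gamma=\mathbb E[H(Z_s)H(Z_s)^\top],\qquad b=\mathbb E[H(Z_s)Y^\top].$$

After integrating out $W$, each entry of $\Gamma$ and $b$ is a linear combination of moments of $Y$ of order at most $2k$. The coefficients do not depend on the law of $Y$, and their absolute values sum to at most $R^{Ck}$, uniformly in $s\le1$. The moments are at most $R^{Ck}$ in absolute value, by sub-Gaussianity. Consequently,

$$|\Gamma|+|b|+|\Gamma'|+|b'|\le R^{Ck},\qquad |\Gamma-\Gamma'|+|b-b'|\le R^{Ck}\Delta.$$

To bound the inverse, let $P$ be a polynomial of degree at most $k$. Its Hermite expansion gives $\|y\cdot\nabla P(W)\|_2\le|y|\sqrt k\,\|P(W)\|_2$. By Taylor's formula, translation by $\pm y$ has norm at most $(1+|y|\sqrt k)^k$ on these polynomials. Chebyshev's inequality gives $\mathbb P(|Y|\le2R)\ge\frac12$. Therefore

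$$\mathbb EP(Z_s)^2\ge\tfrac12(1+2R\sqrt k)^{-2k}\,\mathbb EP(W)^2.$$

It follows that $|\Gamma^{-1}|\le R^{Ck}$, and likewise for $\Gamma'$. Using $\Gamma^{-1}-\Gamma'^{-1}=\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}$, we obtain

$$\|\pi_s(Z_s')-\pi_s'(Z_s')\|_2\le R^{Ck}\Delta. \tag{11}$$

**Step 2: Comparison with a common diffusion.** Let $\mathsf P$ be the law of the path $\zeta_s=sY+B_s$, $0\le s\le1$, where $B$ is an independent Brownian motion. By Bayes' rule, the conditional mean of $Y$ given the path up to time $s$ is $a_s(\zeta_s):=\mathbb E[Y\mid\zeta_s]$. The innovation $\zeta_s-\int_0^sa_u(\zeta_u)\,du$ is a Brownian motion.

Let $\mathsf Q_r$ be the law of the diffusion started at zero, with unit diffusion matrix and bounded drift $[\pi_s(\zeta_s/\sqrt s)]_r$. Girsanov's theorem gives

$$D(\mathsf P\|\mathsf Q_r)=\frac12\int_0^1\mathbb E\big|\mathbb E[Y\mid Z_s]-[\pi_s(Z_s)]_r\big|^2\,ds.$$

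The same formula holds for $D(\mathsf P'\|\mathsf Q_r)$, with $Y',Z_s'$ in place of $Y,Z_s$ and with the same $\pi_s$.

Put $e_0=\sqrt q\,2^{-k}$ and let $r\to\infty$. By dominated convergence, Lemma 1 and (11), the two divergences have limits at most $\frac12e_0^2$ and $\frac12(e_0+R^{Ck}\Delta)^2$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathsf P,\mathsf P')\le e_0+R^{Ck}\Delta$. The claim follows by taking the marginals at $s=1$. ∎

## Appendix B. Proof of Thm. 1

Write $F=(f,h)$, $\nu_F=\nu_{f,h}$ and $q=2d$. The map $F$ is $\sqrt2L$-Lipschitz and satisfies $|F(g)|\le\sqrt2L(d+|g|)$. The measure $\nu_F$ is the law of $F(G)$ plus an independent standard Gaussian vector. Set

$$R=\frac{24Ld}{\delta},\qquad k=\lceil\log_2R\rceil,\qquad \tau=\frac1{32(k+1)L^2}.$$

Then $R\ge q+k$ and $\sqrt q\,2^{-k}\le\delta/4$.

Let $\Phi_F(g)=(F(g)^\alpha)_{|\alpha|\le2k}$. This vector has at most $(q+1)^{2k}$ entries, and $\|\Phi_F(G)\|_2\le R^{Ck}$. Fix $B=R^{C_1k}$, with $C_1$ universal, large enough to bound both this norm and the coefficient of $\Delta$ in Lemma 2.

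**Step 1: Conditioning on most of the noise.** Write $G=\sqrt{1-\tau}\,U+\sqrt\tau\,V$, with $U,V$ independent standard Gaussian vectors. Given $U$, the vector $F(G)$ is $\eta$-regular with $\eta=2\tau L^2$, which satisfies (6). By Markov's inequality,

$$\mathbb P\big(|\mathbb E[F(G)\mid U]|>R\big)\le3Ld/R=\delta/8.$$

Let $F'$ be a second model. Apply Lemma 2 conditionally on $U$, outside the two exceptional events. Convexity of total variation gives

$$\mathrm{TV}(\nu_F,\nu_{F'})\le\frac\delta2+B\,\big\|\mathbb E[\Phi_F(G)-\Phi_{F'}(G)\mid U]\big\|_2. \tag{12}$$

**Step 2: Truncating the conditional moments.** Set

$$p=\left\lceil\frac2\tau\log\frac{8B^2}{\delta}\right\rceil.$$

Let $\sigma(F)$ list the coefficients of $\Phi_F$ on the orthonormal Hermite polynomials $H_\beta$ of degree $|\beta|\le p$. Then

$$\sigma(F)\in\mathbb R^K,\qquad K\le(2d+1)^{2k}(d+1)^p,\qquad|\sigma(F)|\le B.$$

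Mehler's formula states that $\mathbb E[H_\beta(G)\mid U]=(1-\tau)^{|\beta|/2}H_\beta(U)$. Therefore

$$\big\|\mathbb E[\Phi_F(G)-\Phi_{F'}(G)\mid U]\big\|_2\le|\sigma(F)-\sigma(F')|+2Be^{-\tau p/2}.$$

The last term is at most $\delta/(4B)$. Substituting in (12) gives

$$|\sigma(F)-\sigma(F')|\le\frac{\delta}{4B}\quad\Longrightarrow\quad\mathrm{TV}(\nu_F,\nu_{F'})\le\delta. \tag{13}$$

**Step 3: Counting.** Choose a maximal family of models whose vectors $\sigma(F)$ are more than $\delta/(4B)$ apart. By (13), it has the required covering property. A volume comparison bounds its size by $M\le(1+8B^2/\delta)^K$.

With $\lambda=\log(Ld/\delta)$, we have $k\le C\lambda$, $\log B\le C\lambda^2$ and $p\le CL^2\lambda^3$. Hence

$$\log M\le CK\lambda^2\le\exp(CL^2\lambda^3\log d).\qquad∎$$

## Appendix C. Proof of Thm. 2, part 1

Write $\nu=\nu_{f,h}$, and let $\nu_*$ be a member of the list within $\delta$ of $\nu$. Define $J(\mu)=\max_{j,l}|\mu(A_{jl})-\nu^{(N)}(A_{jl})|$. The total variation distance between two members of the list is attained on one of the sets $A_{jl}$. Hence

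$$\mathrm{TV}(\nu,\bar\nu)\le\delta+J(\nu_*)+J(\bar\nu)\le\delta+2J(\nu_*)\le3\delta+2J(\nu).$$

Hoeffding's inequality gives $\mathbb EJ(\nu)\le\sqrt{\log(2M^2)/(2N)}$. Since $\log(1/\delta)\le C\log(Ld/\varepsilon)$, Thm. 1 and the assumed sample size imply

$$\mathbb E\,\mathrm{TV}(\nu,\bar\nu)\le4\delta. \tag{14}$$

**Conditional laws.** Fix the particles. Replacing the $Z$-marginal of $\bar\nu$ by that of $\nu$ changes $\bar\nu$ by at most $\mathrm{TV}(\nu,\bar\nu)$. The average distance between the conditional laws is therefore at most $2\,\mathrm{TV}(\nu,\bar\nu)$. Its expectation is at most $8\delta\le\varepsilon$.

**Conditional means.** Let $\tilde X=X+W'$. Its conditional mean is $m$ under $\nu$ and $\bar m$ under $\bar\nu$. Under both laws, $\mathbb E|\tilde X|^4\le S^4$. Set

$$b=[m]_r-[\bar m]_r,\qquad\psi(x,z)=b(z)\cdot\big(x-[\bar m(z)]_r\big).$$

Since $|b|\le2r$, the fourth moment bound gives

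$$\mathbb E_\nu|b|^2=\mathbb E_\nu\psi+\mathbb E_\nu\, b\cdot([m]_r-m)\le\mathbb E_\nu\psi+2S^4/r^2,$$

$$\mathbb E_{\bar\nu}\psi=\mathbb E_{\bar\nu}\,b\cdot(\bar m-[\bar m]_r)\le2S^4/r^2.$$

As $r\ge S$, the $L^2$ norm of $\psi$ is at most $4r^2$ under either law. Cauchy–Schwarz with respect to $|\nu-\bar\nu|$ gives

$$|\mathbb E_\nu\psi-\mathbb E_{\bar\nu}\psi|\le8r^2\sqrt{\mathrm{TV}(\nu,\bar\nu)}.$$

Finally, $\mathbb E_\nu|m-[m]_r|^2\le S^4/r^2$. Combine these estimates, average over the particles, and use (14):

$$\text{m.s.e.}\le\frac{10S^4}{r^2}+16r^2\sqrt{4\delta}=\varepsilon.\qquad∎$$

## Appendix D. Proof of Thm. 2, part 2

Let $p$ be the largest even integer not exceeding $\frac12L^2\log d$, so that $p\le d^{1/10}\log d$. Let $\xi(g)=[2g/\sqrt d]_1$. Take

$$h(g)=Lg,\qquad f_\theta(g)_i=\kappa\langle\theta_i,\xi(g)^{\otimes p}\rangle,\quad1\le i\le d,$$

where the tensor $\theta$, of order $p+1$, has independent standard Gaussian entries.

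**Step 1: Most of these models are admissible.** Let $\|\theta\|$ be the norm of $\theta$ as a multilinear form. The sphere has a $1/(2p+2)$-net of size at most $(4p+5)^d$, and $\|\theta\|$ is at most twice the maximum of the form over this net. A union bound gives a universal $C_2\ge1$ such that

$$\mathbb P(\|\theta\|>C_2p\sqrt d)\le e^{-d},\qquad\mathbb E\|\theta\|^4\le Cp^4d^2.$$

Set $\kappa=1/(2C_2p^2)$. When $\|\theta\|\le C_2p\sqrt d$, the map $f_\theta$ is $1$-Lipschitz, vanishes at zero, and has norm at most $\sqrt d$.

Projecting the output of the algorithm onto the ball of radius $\sqrt d$ does not increase its error on these models. After this projection, the other values of $\theta$ contribute at most $Cde^{-d/2}$ to the average error. It remains to bound from below the error averaged over the unrestricted Gaussian $\theta$.

**Step 2: The Bayes risk.** Define

$$\Psi=\mathbb E[\xi(G)^{\otimes p}\mid Z],\qquad\Sigma=\mathbb E\,\Psi\Psi^\top.$$

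Then $m(Z)_i=\kappa\langle\theta_i,\Psi\rangle$, and the law of $Z$ does not depend on $\theta$. Given the noises $G^1,\dots,G^N$, the particles reveal $N$ linear functionals of each $\theta_i$. Its conditional covariance is $I-\Pi$, for an orthogonal projection $\Pi$ of rank at most $N$. The average error is therefore at least

$$\kappa^2d\;\mathbb E\operatorname{tr}\big(\Sigma(I-\Pi)\big)\ge\kappa^2d\big(\operatorname{tr}\Sigma-\sqrt N\,|\Sigma|\big). \tag{15}$$

Let $G'$ be a conditionally independent copy of $G$ given $Z$. The pair is Gaussian with correlation $\varrho=L^2/(1+L^2)$. All terms in the Hermite expansion of $\mathbb E\,\xi(G)\cdot\xi(G')$ are nonnegative. Keeping the first-degree term gives, for large $d$,

$$\mathbb E\,\xi(G)\cdot\xi(G')\ge\frac\varrho d\big(\mathbb E\,\xi(G)\cdot G\big)^2\ge\varrho\left(1-\frac2d\right).$$

Here we used $\mathbb E|G|\ge\sqrt{d-1}$ and $\mathbb P(|G|<\sqrt d/2)\le e^{-cd}$. Since $p$ is even, Jensen's inequality yields

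$$\operatorname{tr}\Sigma=\mathbb E\big(\xi(G)\cdot\xi(G')\big)^p\ge\varrho^p/2.$$

The matrix $\Sigma$ is dominated by the second moment matrix of $\xi(G)^{\otimes p}$. With $G''$ an independent copy of $G$, the moments of the uniform law on the sphere give

$$|\Sigma|^2\le\mathbb E\big(\xi(G)\cdot\xi(G'')\big)^{2p}\le(2p/d)^p.$$

For large $d$, the hypothesis implies $N\le d^{p/2}\le\frac1{16}(d/(8p))^p$. Since $\varrho\ge\frac12$, we get $\sqrt N|\Sigma|\le\varrho^p/4$. Also $\varrho^p\ge e^{-p/L^2}\ge d^{-1/2}$. Thus (15) is at least

$$c\sqrt d/p^4\ge c\,d^{1/10}/\log^4d.$$

This exceeds $1+Cde^{-d/2}$ for $d\ge d_0$. ∎

## Appendix E. Proofs of Props. 1 and 2

**Prop. 1.** Here $m(Z)=Z/2$ and $Z\sim\mathcal N(0,2I)$. The direction $e=Z/|Z|$ is independent of the particles, and

$$|m(Z)-\hat m(Z)|\ge|Z|/2-\max_i\,e\cdot X^i.$$

Take expectations, using $\mathbb E|Z|\ge\sqrt{2(d-1)}$ and $\mathbb E\max_ie\cdot X^i\le\sqrt{2\log N}$. ∎

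**Prop. 2.** We use the standard hidden-well argument from global optimization. By the Gilbert–Varshamov bound, there are $M\ge e^{d/8}$ points $w_j\in\{\pm1\}^d$ at mutual Euclidean distance at least $\sqrt d$. Let

$$h_j(g)=\Big(48\sqrt d-\big(\tfrac14\sqrt d-|g-w_j|\big)_+\Big)e_1.$$

For large $d$ these maps define models in $\mathcal M(d,1)$. Each agrees with the constant map $48\sqrt d\,e_1$ outside a ball of radius $\sqrt d/4$, and these balls are disjoint.

The cube $w_j+[-\frac18,\frac18]^d$ has Gaussian mass at least $e^{-4d}$. On this cube, the cost $\frac12|h_j|^2$ is at least $5d$ below its value outside the ball. The Gibbs mean $m_j(0)$ therefore satisfies

$$|m_j(0)-w_j|\le\tfrac14\sqrt d+e^{-d}\,\mathbb E|G-w_j|\le\tfrac13\sqrt d.$$

In particular, these means are at least $\sqrt d/3$ apart.

Fix the random seed of the algorithm and run it on the constant map. Its queries meet at most $N$ balls. For every other $j$, it returns the same output on $h_j$. That output is at distance less than $\sqrt d/6$ from at most one of the means. The squared error is thus at least $d/36$ for at least $M-N-1\ge M/2$ indices. Averaging over $j$ and the seed proves the claim. ∎

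## Appendix F. Proof of Prop. 3

Let $w=\lceil C_3\log d\rceil$, with $C_3\ge2$ a large universal constant, and let $T=\lfloor d/w^2\rfloor$. For independent standard Gaussian vectors $G_t\in\mathbb R^w$, set $\xi_0=e_1$ and $\xi_t=[2G_t/\sqrt w]_1$. Consider

$$Z_t=16\sqrt w\,\xi_{t-1}\xi_t^\top+W_t\in\mathbb R^{w\times w}\quad(1\le t\le T),\qquad X=\sqrt w\,\xi_T,$$

padded to dimension $d$. The maps $h$ and $f$ vanish at zero and have Lipschitz constants at most $64$ and $2$.

**Polynomials.** A monomial in $Z$ of degree less than $T$ omits some block $Z_t$. Changing the signs of $G_t,\dots,G_T$ preserves the law of the noise and all the other blocks, but changes the sign of $X$. Hence $X$, and therefore $m(Z)$, is orthogonal to every such monomial. This proves the first inequality.

**The posterior mean.** Define $v_0=e_1$ and $v_t=Z_t^\top v_{t-1}/|Z_t^\top v_{t-1}|$. Each $W_t^\top v_{t-1}$ is a standard Gaussian vector. With probability at least $1-2Te^{-cw}$, we therefore have $|\xi_t|=1$ and $|W_t^\top v_{t-1}|\le2\sqrt w$ for all $t$.

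On this event, suppose that $|v_{t-1}-\xi_{t-1}|\le\frac12$. The signal part of $Z_t^\top v_{t-1}$ is then a positive multiple of $\xi_t$ of length at least $8\sqrt w$. The inequality

$$\left|\frac a{|a|}-\frac b{|b|}\right|\le\frac{2|a-b|}{|b|}$$

gives $|v_t-\xi_t|\le\frac12$. By induction this holds at $t=T$. Comparing $m(Z)$ with the estimator $\sqrt w\,v_T$ yields

$$\mathbb E|m(Z)|^2=\mathbb E|X|^2-\mathbb E|X-m(Z)|^2\ge w(1-e^{-cw})-\frac w4-8wTe^{-cw}.$$

For $C_3$ large enough, the right side is at least $w/2\ge\log d$. ∎
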